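\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\conv}{\mathrm{conv}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{Stability of Discount-Optimal Control in Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Policies for queueing networks are usually computed by minimizing a discounted or finite-horizon holding cost, although such policies have long been known to be possibly unstable. We settle the question of whether a long enough horizon removes the instability. For any network with bounded jumps and linear holding cost in which jobs may be left waiting, we prove that if some policy is stable, then all discount-optimal policies are stable once the discount factor is close to one. The same holds for Model Predictive Control (MPC) without terminal cost. The proof rewrites the discounted problem as an undiscounted one and shows that the resulting stage cost is monotone in the queue lengths. For queueing networks at load $\rho$, a horizon of order $(1-\rho)^{-2}$ guarantees stability, and discounting with a horizon of any larger order is asymptotically optimal for the average cost. This order is necessary for stability already for two queues in tandem.
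\end{abstract}

\end{frontmatter}

\section{Introduction}

Scheduling in a manufacturing, service or communication network is a Markov Decision Process (MDP) whose state contains unbounded queue lengths~\cite{Meyn2008}. The first requirement on a policy is that the queues be stable, and the second is that the average holding cost be small. Dynamic programming, Reinforcement Learning (RL) and Model Predictive Control (MPC) commonly replace this objective by a discounted or finite-horizon one.

The replacement can destroy stability. Short-sighted rules can make the queues diverge even when every station has spare capacity~\cite{Kumar1990,Rybko1992}. Rosberg, Varaiya and Walrand~\cite{Rosberg1982} found that a discount-optimal policy for two queues in tandem can be non-ergodic. Chen and Meyn~\cite{Chen1999} observed that value iteration started from zero can return a destabilizing policy, and obtained stable iterates by starting from a Lyapunov function instead. Accordingly, RL methods for networks either rely on a known stabilizing policy~\cite{Dai2022,Liu2022} or assume that the discount-optimal policy has a Lyapunov function~\cite{Shah2020}.

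As far as we know, it has remained open whether, in a general network, a finite horizon can always be made long enough to guarantee stability, and how long it has to be. The vanishing discount method~\cite{Sennott1999,Weber1987} concerns pointwise limits of discount-optimal policies, and does not control any one of them on large states. The theory of~\cite{Dekker1992} requires all policies to be recurrent. The results on discounted control~\cite{Gaitsgory2018,Postoyan2017} and on MPC without terminal conditions~\cite{Grimm2005} are global when the value function is at most a constant times the stage cost, uniformly in the horizon. In a network, clearing $n$ jobs costs order $n^2$ while the stage cost has order $n$. In that situation these methods cover only a bounded set of states, which a stochastic network eventually leaves.

We answer both questions using an idea of Zanon, Gros and Palladino~\cite{Zanon2021}: adding $(\gamma-1)\E[V_\star^\gamma(s_+)]$ to the stage cost turns a discounted MDP into an undiscounted one with the same solution. In~\cite{Zanon2021}, weak stability of the optimal policy is a hypothesis for that equivalence. Here we derive stability from the modified cost. Our main observation is that in a network this cost is monotone in the queue lengths, so an estimate on finitely many states extends to all larger ones.

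As a result, long horizons stabilize every stabilizable network. For queueing networks at load $\rho$, the horizon needed in the worst case has order exactly $(1-\rho)^{-2}$. This is the time scale of Brownian network models~\cite{Harrison1988}, which thus governs stability as well as performance.

The model is introduced in Section~\ref{sec:prelim}. Section~\ref{sec:discounted} treats discounted MDPs and Section~\ref{sec:mpc} treats MPC. Section~\ref{sec:traffic} determines the dependence on the load. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelim}

The state is $s=(x,m)$, where $x\in\mathbb{N}^d$ lists the numbers of jobs in $d$ buffers and the mode $m$ ranges over a finite set. We write $(x',m)\preceq(x,m)$ if $x'\le x$ componentwise. The actions admissible at $s$ form a nonempty subset $\mathcal{A}(s)$ of a finite set $\mathcal{A}$. An admissible action $a$ leads to a random state
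\begin{equation*}
 s_+=(x+\zeta,m_+),\qquad x+\zeta\in\mathbb{N}^d .
\end{equation*}

\begin{Assumption}
\label{ass:network}
The law of $(\zeta,m_+)$ has finite support and depends only on $(m,a)$. Moreover, $s'\preceq s$ implies $\mathcal{A}(s')\subseteq\mathcal{A}(s)$.
\end{Assumption}

The second condition says that additional jobs never forbid an action. The assumption covers uniformized multiclass networks in which idling is allowed, as well as switches, fork-join systems and matching systems. The mode can record setups, service phases or a random environment.

The stage cost is $L(s)=c^\top x+l(m)$, with all $c_i>0$ and $l\ge0$. We scale it so that
\begin{equation}
\label{eq:scale}
 c_i\le1,\qquad l\le1,\qquad |L(s_+)-L(s)|\le1 .
\end{equation}
Policies may depend on the history unless they are called stationary.

We use one construction repeatedly. Let $s'\preceq s$ and $z=x-x'$. Any policy started at $s'$ can be run from $s$ by \emph{ignoring} the jobs $z$, i.e., by applying it to $(x_k-z,m_k)$. By Assumption~\ref{ass:network}, its actions are admissible and the trajectory is translated by $z$. Each stage cost therefore increases by exactly $L(s)-L(s')$.

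\subsection{Stability Notions}

For a stationary policy $\pi$, the drift of a function $f$ is
\begin{equation*}
 \D f(s):=\E[f(s_+)\,|\,s,\pi(s)]-f(s).
\end{equation*}
We call $\pi$ \emph{stabilizing} if there are $C,\theta,\theta'>0$ such that, for all $s_0$ and $k$,
\begin{equation}
\label{eq:stable}
 \E\, e^{\theta L(s_k)}\le C\big(1+e^{\theta L(s_0)-\theta' k}\big).
\end{equation}
For each initial state, the Ces\`aro averages of the laws of $s_k$ then converge to a stationary distribution with an exponential moment. We write $\avg{\cdot}$ for the expectation under any such limit. The average cost is $\avg{L}$, and $\avg{\D f}=0$ for every $f$ of polynomial growth.

We will verify~\eqref{eq:stable} with a standard criterion~\cite{Hajek1982}.

\begin{Lemma}
\label{lem:drift}
Suppose that $\Lambda-HL$ is bounded for some $H>0$, and that $\D\Lambda\le-\delta<0$ outside a finite set. Then $\pi$ is stabilizing, and the expected sum of $1+L(s_k)$ until that set is reached is finite.
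\end{Lemma}
\begin{pf}
The increments of $\Lambda$ are bounded. For small $\theta>0$, the inequality $e^t\le1+t+t^2$, $|t|\le1$, gives $\D e^{\theta\Lambda}\le-\frac{\theta\delta}{2}e^{\theta\Lambda}$ outside the finite set. On that set the drift is bounded. Iterating gives~\eqref{eq:stable} with exponent $\theta H$. Summing up to the entrance time gives the second claim.
$\hfill\qed$
\end{pf}

Our only hypothesis on the capacity of the network is the following.

\begin{Assumption}
\label{ass:stab}
There is a finite set $\mathcal{F}$ which, from every state, is reached in finite expected time under some policy.
\end{Assumption}

This is necessary for a stabilizing policy to exist: by~\eqref{eq:stable}, Foster's criterion applies to the chain sampled every $k$ steps, for $k$ large. The next lemma makes the assumption quantitative.

\begin{Lemma}
\label{lem:quad}
Under Assumptions~\ref{ass:network} and~\ref{ass:stab}, there are $\alpha,\beta\ge1$ and a policy such that, for all $s_0$ and $N$,
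\begin{equation}
\label{eq:quad}
 \E\sum_{k=0}^{N-1}L(s_k)\le\alpha L(s_0)^2+\beta N .
\end{equation}
\end{Lemma}
\begin{pf}
Let $R=\max_{\mathcal F}L$. Finitely many states $s'$ satisfy $R+2\le L(s')\le R+3$. For each, fix a policy that reaches $\mathcal F$ at a time $\tau\ge1$ of finite mean. Since $T\,\Prob[\tau>T]\to0$, there is a common $T$ with
\begin{equation*}
 \E L(s'_{\min(\tau,T)})\le R+(R+3+T)\Prob[\tau>T]\le R+1 .
\end{equation*}

We define a policy in blocks. If $L(s)\ge R+2$, removing jobs one at a time yields such a state $s'\preceq s$. The block runs the policy of $s'$ for $\min(\tau,T)$ steps, ignoring the other jobs. Over the block, $L$ changes by at most $T$ and decreases by at least one in expectation. If $L(s)<R+2$, the block is one arbitrary step.

Let $Y_j$ be the value of $L$ at the start of block $j$. In both cases $\E Y_{j+1}^2\le\E Y_j^2-2\E Y_j+C$, so
\begin{equation*}
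 2\sum_{j<N}\E Y_j\le L(s_0)^2+CN .
\end{equation*}
Block $j$ costs at most $TY_j+T^2$, and the first $N$ blocks cover the first $N$ steps. This gives~\eqref{eq:quad}.
$\hfill\qed$
\end{pf}

From now on both assumptions are in force, and $\alpha,\beta\ge1$ are any constants for which some policy satisfies~\eqref{eq:quad}.

\subsection{Optimality Notions}

For $0<\gamma<1$, let $V_\star^\gamma$ be the minimum of $\E\sum_k\gamma^kL(s_k)$. It satisfies the Bellman equation
\begin{align*}
 Q_\star^\gamma(s,a)&:=L(s)+\gamma\E[V_\star^\gamma(s_+)\,|\,s,a],\\
 V_\star^\gamma(s)&=\min_{a\in\mathcal A(s)}Q_\star^\gamma(s,a).
\end{align*}
A stationary policy attaining the minimum is called \emph{$\gamma$-optimal}. The finite-horizon value functions are $V_0=0$ and
\begin{equation}
\label{eq:vi}
 V_{N+1}(s)=L(s)+\min_{a\in\mathcal A(s)}\E[V_N(s_+)\,|\,s,a].
\end{equation}
A stationary policy attaining the minimum in~\eqref{eq:vi} is called an \emph{MPC policy with horizon $N$}. These are also the policies produced by value iteration started from zero.

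To treat both cases together, let $(V,H)$ denote either $(V_\star^\gamma,(1-\gamma)^{-1})$ or $(V_N,N)$ with $N\ge1$. We call $H$ the \emph{horizon}. By~\eqref{eq:scale} and~\eqref{eq:quad},
\begin{equation}
\label{eq:bounds}
 |V-HL|\le H^2,\qquad 0\le V\le\alpha L^2+\beta H .
\end{equation}
In the discounted case, the last bound follows by averaging~\eqref{eq:quad} over $N\ge1$ with weights $(1-\gamma)\gamma^{N-1}$.

Finally, $\bar L_\star$ denotes the infimum of $\limsup_n\frac1n\E\sum_{k<n}L(s_k)$ over all policies and initial states.

\section{Stability of Discounted MDPs}
\label{sec:discounted}

In this section, we study the undiscounted stage cost introduced in~\cite{Zanon2021},
\begin{equation*}
 \tilde L^\gamma(s,a):=L(s)+(\gamma-1)\E[V_\star^\gamma(s_+)\,|\,s,a].
\end{equation*}
The Bellman equation states that
\begin{equation}
\label{eq:telescope}
 \tilde L^\gamma(s,a)\ge V_\star^\gamma(s)-\E[V_\star^\gamma(s_+)\,|\,s,a],
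\end{equation}
with equality for optimal actions. No stability is needed for this. Define
\begin{equation*}
 \tilde\ell(s):=L(s)-V(s)/H .
\end{equation*}
Under a $\gamma$-optimal policy $\pi$ we have $\gamma\E[V(s_+)]=V(s)-L(s)$, and therefore
\begin{equation}
\label{eq:identity}
 \gamma\tilde L^\gamma(s,\pi(s))=-\gamma\,\D V(s)=\tilde\ell(s).
\end{equation}
Thus $V$ is a Lyapunov function wherever the undiscounted stage cost is positive. The next lemma shows that positivity propagates to all larger states.

\begin{Lemma}
\label{lem:monotone}
For both choices of $(V,H)$, $s'\preceq s$ implies $\tilde\ell(s')\le\tilde\ell(s)$. Consequently,
\begin{equation}
\label{eq:lower}
 \tilde\ell(s)\ge r-1-\beta-\frac{\alpha r^2}{H}\quad\text{if }1\le r\le L(s).
\end{equation}
In particular, for $H\ge16\alpha\beta$,
\begin{equation}
\label{eq:positive}
 \tilde\ell(s)\ge\frac{H}{8\alpha}\quad\text{if }L(s)\ge\frac{H}{2\alpha}.
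\end{equation}
\end{Lemma}
\begin{pf}
Run an optimal policy for $s'$ from $s$, ignoring the additional jobs. This gives $V(s)\le V(s')+H(L(s)-L(s'))$, which is the monotonicity.

If $1\le r\le L(s)$, removing jobs one at a time yields $s'\preceq s$ with $r-1\le L(s')\le r$. Applying~\eqref{eq:bounds} at $s'$ proves~\eqref{eq:lower}. For~\eqref{eq:positive}, take $r=H/(2\alpha)$ and use $1+\beta\le H/(8\alpha)$.
$\hfill\qed$
\end{pf}

We can now prove the first main result.

\begin{theorem}
\label{thm:discounted}
Let $H=(1-\gamma)^{-1}\ge16\alpha\beta$. Then every $\gamma$-optimal policy is stabilizing. So is every stationary policy $\pi$ with
\begin{equation}
\label{eq:approx}
 Q_\star^\gamma(s,\pi(s))\le V_\star^\gamma(s)+\frac{H}{16\alpha}\quad\text{for all }s.
\end{equation}
\end{theorem}
\begin{pf}
Inequality~\eqref{eq:approx} is equivalent to $\gamma\,\D V\le-\tilde\ell+H/(16\alpha)$. By~\eqref{eq:positive}, $\D V\le-H/(16\alpha)$ outside a finite set. By~\eqref{eq:bounds}, Lemma~\ref{lem:drift} applies with $\Lambda=V$.
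$\hfill\qed$
\end{pf}

The proof supplies a Lyapunov function with bounded increments for the optimal policy, which is the hypothesis made in~\cite{Shah2020}.

It also shows that discounted policy iteration needs no stabilizing initial policy. The cost $V_\pi^\gamma$ of any policy is within $H^2$ of $HL$. The usual contraction estimate~\cite{Puterman1994} therefore gives, for the $j$-th iterate,
\begin{equation*}
 Q_\star^\gamma(s,\pi_j(s))\le V^\gamma_{\pi_j}(s)\le V_\star^\gamma(s)+2H^2\gamma^j .
\end{equation*}
Hence~\eqref{eq:approx} holds for all $j\ge H\ln(32\alpha H)$.

\subsection{Average Cost of Discount-Optimal Policies}

It is shown in~\cite{Zanon2021} that the undiscounted stage cost has zero optimal gain. We need the following version of this fact.

\begin{Lemma}
\label{lem:gain}
Let $V=V_\star^\gamma$. Then $\min V/H\le\bar L_\star$. Every stabilizing $\gamma$-optimal policy satisfies $\avg{L}=\avg{V}/H$.
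\end{Lemma}
\begin{pf}
The minimum exists by~\eqref{eq:bounds}. Summing~\eqref{eq:telescope} along any policy gives
\begin{equation*}
 \sum_{k<n}\E\big[L(s_k)-V(s_{k+1})/H\big]\ge V(s_0)-\E V(s_n).
\end{equation*}
If the average cost is finite, then $\E L(s_n)$, and hence $\E V(s_n)$, is bounded along a subsequence. Dividing by $n$ proves the first claim. The second follows from~\eqref{eq:identity} and $\avg{\D V}=0$.
$\hfill\qed$
\end{pf}

\begin{theorem}
\label{thm:gap}
Suppose also that every state can be reached from every other with positive probability under some policy. Then there is $C$ such that, for $\gamma$ close enough to one, every $\gamma$-optimal policy satisfies
\begin{equation*}
 \avg{L}\le\bar L_\star+C(1-\gamma).
\end{equation*}
\end{theorem}
\begin{pf}
Let $h=V-\min V$. By Lemma~\ref{lem:gain} it suffices to bound $\avg{h}$. All constants below are independent of $\gamma$.

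\emph{Step 1: steering.} Any state can be steered to any other with a finite expected sum of $1+L(s_k)$. To do so, run a fixed policy from Theorem~\ref{thm:discounted} until it reaches the finite set of Lemma~\ref{lem:drift}. Then try a fixed finite path to the target, and start again on failure. The attempts succeed with probability bounded away from zero, and failed attempts end in a fixed finite set.

\emph{Step 2: increments.} Let one of $s,\hat s$ be a possible successor of the other. Ignoring their common jobs reduces $(s,\hat s)$ to one of finitely many pairs. Steer the reduced $\hat s$ to the reduced $s$ as in Step~1, with trajectory $s_k'$ and arrival time $\tau$. The actual stage cost is at most $L(s)+L(s_k')$, and $1-\gamma^\tau=\sum_{k<\tau}\gamma^k/H$. Hence
\begin{align*}
 V(\hat s)-V(s)&\le\E\sum_{k<\tau}\gamma^k\big(\tilde\ell(s)+L(s'_k)\big)\\
 &\le C\big(1+\tilde\ell(s)^+\big).
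\end{align*}
The same holds with $s$ and $\hat s$ exchanged. Since $|\tilde\ell|\le H$, the increments of $V/H$ are bounded. So, for some $C_1\ge1$,
\begin{align*}
 |\tilde\ell(s_+)-\tilde\ell(s)|&\le C_1,\\
 |h(s_+)-h(s)|&\le C_1\big(1+\tilde\ell(s)^+\big).
\end{align*}

\emph{Step 3: drift of $h^2$.} By~\eqref{eq:identity},
\begin{equation}
\label{eq:h2}
 \D (h^2)\le-2h\tilde\ell/\gamma+C_1^2(1+\tilde\ell^+)^2 .
\end{equation}
Summing~\eqref{eq:identity} over $n$ steps and using $h\ge0$ gives $h\ge n\tilde\ell-C_1n^2$. Take $n=\lceil8C_1^2\rceil$ and $B=2C_1n$. Where $\tilde\ell\ge B$ we get $h\ge4C_1^2\tilde\ell$, and~\eqref{eq:h2} yields $\D(h^2)\le-h\tilde\ell\le-h$.

Let $r=B+\beta+2$ and $H\ge\alpha r^2$. By~\eqref{eq:lower}, the set $\{\tilde\ell<B\}$ lies in the fixed finite set $\{L<r\}$. It contains the minimizers of $V$, where $\tilde\ell\le0$ by~\eqref{eq:identity}. On this set $h$ is thus uniformly bounded by Step~1, and $\tilde\ell\ge-\beta-1$ by~\eqref{eq:bounds}. Therefore $\D(h^2)\le-h+C$ everywhere, and $\avg{h}\le C$.
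$\hfill\qed$
\end{pf}

\section{Stability of MPC without Terminal Cost}
\label{sec:mpc}

Under an MPC policy, \eqref{eq:vi} gives $-\D V_N=L-(V_{N+1}-V_N)$, and this function takes the role of $\tilde L^\gamma$. Lemma~\ref{lem:monotone} concerns $L-V_N/N$ instead. The two are related through the cost of operating an initially empty network. Let
\begin{equation*}
 b_k:=\max_mV_k(0,m),\qquad D_N:=1+\sum_{k=2}^N\frac{b_k}{k(k-1)} .
\end{equation*}

\begin{Lemma}
\label{lem:mpc}
Every MPC policy with horizon $N$ satisfies $\D V_N\le-\tilde\ell+D_N$.
\end{Lemma}
\begin{pf}
We must show that $V_{N+1}-V_N\le V_N/N+D_N$. Start the optimal time-varying $N$-stage policy at $s$. For $1\le k\le N$, put $y_k=\E L(s_{N-k})$ and $A_k=(y_1+\dots+y_k)/k$. By the principle of optimality and Lemma~\ref{lem:monotone},
\begin{equation*}
 kA_k=\E V_k(s_{N-k})\le ky_k+b_k .
\end{equation*}
Hence $(k-1)(A_{k-1}-A_k)=A_k-y_k\le b_k/k$ for $k\ge2$. Summing gives $y_1=A_1\le V_N(s)/N+D_N-1$. Appending one arbitrary step to the policy shows that $V_{N+1}(s)\le V_N(s)+y_1+1$.
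$\hfill\qed$
\end{pf}

\begin{theorem}
\label{thm:mpc}
If $N\ge16\alpha\beta$ and $N>8\alpha D_N$, then every MPC policy with horizon $N$ is stabilizing. Both conditions hold for all large $N$.
\end{theorem}
\begin{pf}
By Lemma~\ref{lem:mpc} and~\eqref{eq:positive}, $\D V_N\le D_N-N/(8\alpha)<0$ outside a finite set, so Lemma~\ref{lem:drift} applies. By~\eqref{eq:bounds}, $b_k\le\alpha+\beta k$, which gives $D_N\le1+\alpha+\beta(1+\ln N)$.
$\hfill\qed$
\end{pf}

Under Assumption~\ref{ass:network}, the following are therefore equivalent: Assumption~\ref{ass:stab}; stability of all $\gamma$-optimal policies for all $\gamma$ close to one; and stability of all MPC policies for all large $N$. In particular, value iteration started from zero can return a destabilizing policy only finitely many times.

\section{Dependence of the Horizon on the Load}
\label{sec:traffic}

We now specialize to uniformized queueing networks, with a single mode and $l=0$. The set $\mathcal A\subset\mathbb R^d_{\ge0}$ consists of service rate vectors. It is closed under setting entries to zero, and every buffer is served by some action. An action is admissible if it does not serve an empty buffer.

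At most one event occurs per step. With probability $\rho\lambda_i$, a job arrives at buffer $i$. With probability $a_i$, a job leaves buffer $i$; it then joins buffer $j$ with probability $P_{ij}$ and otherwise exits. We assume that $\sum_i(\lambda_i+a_i)\le1$ and that $P$ has spectral radius less than one.

We normalize $\lambda$ so that $\nu:=(I-P^\top)^{-1}\lambda$ lies in $\conv\mathcal A$ and no larger multiple of $\nu$ does. Then $\rho$ is the load. Let $\rho\in[\frac12,1)$ and $\varepsilon:=1-\rho$. The mean jump is $v(a)-\varepsilon\lambda$, where
\begin{equation*}
 v(a):=\lambda-(I-P^\top)a,\qquad v(\nu)=0 .
\end{equation*}
In this section, $C$ and $\kappa$ are positive constants which may change from line to line but do not depend on $\rho$ or $H$. The Euclidean norm is $|\cdot|$ and the unit vectors are $e_i$.

The comparison policies we need are versions of the back-pressure rule of~\cite{Tassiulas1992}. Part (i) below is classical, and part (ii) is a simple form of fluid trajectory tracking~\cite{Maglaras2000}.

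\begin{Lemma}
\label{lem:bp}
(i) Assumption~\ref{ass:stab} holds, and~\eqref{eq:quad} holds with $\alpha=\beta=C/\varepsilon$.

(ii) Let $\bar x_0=x_0$ and $\bar x_{k+1}=\bar x_k+v(\bar a_k)\ge0$, with $\bar a_k\in\conv\mathcal A$. Some policy achieves $\E L(x_k)\le c^\top\bar x_k+C\sqrt k$ for all $k$. In particular, $D_N\le C\sqrt N$.

(iii) For each $\eta>0$ there is $C_\eta$ such that, for all small $\varepsilon$, the set $\{|x|\le\eta/\varepsilon\}$ can be reached almost surely at expected total cost at most $CL(x_0)^2/\varepsilon+C_\eta\varepsilon^{-3}$.
\end{Lemma}
\begin{pf}
Let $u\ge0$ vanish on the empty buffers, and put $w=(I-P)u$. Then $w_i\le0$ on the empty buffers, so the maximum of $w^\top a$ over $\conv\mathcal A$ is attained by an admissible action $a(u)$. Since $u^\top v(a)=w^\top(\nu-a)$, this action minimizes $u^\top v(a)$. Moreover, $u\le(I-P)^{-1}w^+$ and each buffer can be served alone, so
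\begin{equation}
\label{eq:weight}
 w^\top a(u)\ge\kappa|u| .
\end{equation}

(i) Use $a=a(x)$. Then $x^\top\E\zeta=\rho w^\top\nu-w^\top a\le-\varepsilon w^\top a$. With $q=|x|^2$ and $|\zeta|^2\le2$, we get
\begin{equation}
\label{eq:bp}
 \D q\le2-\kappa_1\varepsilon L
\end{equation}
for some $\kappa_1>0$. Foster's criterion and summation of~\eqref{eq:bp} give the claims.

(ii) Use $a(u_k)$ with $u_k=(x_k-\bar x_k)^+$. Then
\begin{equation*}
 |u_{k+1}|^2\le|u_k|^2+2u_k^\top\big(\zeta-v(\bar a_k)\big)+C ,
\end{equation*}
and the middle term has nonpositive conditional mean. So $\E|u_k|^2\le Ck$, which gives the bound on $\E L(x_k)$. The choice $x_0=0$, $\bar a_k=\nu$ gives $b_k\le Ck^{3/2}$, and hence the bound on $D_N$.

(iii) Use $a=a(x)$ again. Given a service completion at buffer $i$, the mean of $x^\top\zeta$ is $-w_i$. By Jensen's inequality and~\eqref{eq:weight},
\begin{equation*}
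 \E(x^\top\zeta)^2\ge\sum_ia_iw_i^2\ge(w^\top a)^2\ge\kappa q .
\end{equation*}
For large $q$, the increment $\Delta=2x^\top\zeta+|\zeta|^2$ of $q$ thus satisfies $\E\Delta\le2$, $\E\Delta^2\ge\kappa_2q$ and $|\Delta|\le C\sqrt q$, with $\kappa_2>0$. Fix $p\ge\max(1,12/\kappa_2)$. Taylor's formula gives, for $q$ above a constant independent of $\rho$,
\begin{equation*}
 \D(-q^{-p})\le pq^{-p-1}\Big(2-\frac{(p+1)\kappa_2}{4}\Big)\le-q^{-p-1}.
\end{equation*}
Let $\Phi=2q/(\kappa_1\varepsilon)-B\varepsilon^{-2p-3}q^{-p}$. For such $q$,
\begin{equation*}
 \D\Phi\le\frac{4}{\kappa_1\varepsilon}-2L-B\varepsilon^{-2p-3}q^{-p-1}\le-L .
\end{equation*}
The last inequality is clear if $L\ge4/(\kappa_1\varepsilon)$. Otherwise $q\le C\varepsilon^{-2}$, and it holds for a large enough constant $B$.

Let $\varepsilon$ be small and start outside the target set. The drift bound applies until the entrance time. Up to and including that time, $|x|\ge\eta/(2\varepsilon)$ and so $\Phi\ge-C_\eta\varepsilon^{-3}$. Summation gives the cost bound. The entrance time is finite because $L$ is bounded away from zero before it.
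$\hfill\qed$
\end{pf}

\subsection{A Sufficient Horizon}

\begin{theorem}
\label{thm:upper}
Let $M:=H(1-\rho)^2$. There is $M_0$, independent of $\rho$, such that the following holds for $M\ge M_0$.

(i) All $\gamma$-optimal policies and all MPC policies with horizon $H$ are stabilizing.

(ii) Every $\gamma$-optimal policy satisfies
\begin{equation*}
 \frac{\kappa}{1-\rho}\le\avg{L}\le\frac{C}{1-\rho}.
\end{equation*}

(iii) If $\rho\to1$ and $M\to\infty$, then $\avg{L}/\bar L_\star\to1$, uniformly over $\gamma$-optimal policies and initial states.
\end{theorem}
\begin{pf}
(i) By Lemma~\ref{lem:bp}, the conditions of Theorems~\ref{thm:discounted} and~\ref{thm:mpc} hold for large $M$.

(ii) We first check that $V=V_\star^\gamma$ is nondecreasing in $x$. Given $x\le x'$ and an action at $x'$, use the same action at $x$ with the entries of empty buffers set to zero. Driving both systems by the same event preserves the order. So the Bellman operator preserves monotonicity.

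Together with Lemma~\ref{lem:monotone}, this shows that $U:=V/H$ satisfies $0\le U(x+e_i)-U(x)\le c_i$. Hence $U$ changes by at most one per step, and by~\eqref{eq:identity},
\begin{equation}
\label{eq:U}
 \D U=-\frac{\tilde\ell}{\gamma H}.
\end{equation}
From $\avg{\D(U^2)}=0$ we obtain $\avg{U\tilde\ell}\le H/2$.

Let $S=\{L<H/(2\alpha)\}$. On $S$, \eqref{eq:bounds} gives $U\le\beta+L/2$. There $\tilde\ell\ge-\beta$, and $\tilde\ell<0$ forces $U\le2\beta$, so $U\tilde\ell\ge-2\beta^2$. Using~\eqref{eq:positive} outside $S$,
\begin{equation*}
 \avg{U\ind_{S^c}}\le\frac{8\alpha}{H}\Big(\frac H2+2\beta^2\Big)\le4\alpha+\beta .
\end{equation*}
By Lemma~\ref{lem:gain}, $\avg{L}=\avg{U}\le\avg{L}/2+4\alpha+2\beta$. This is the upper bound.

By the normalization of $\lambda$, there is $\omega\ge0$ with $\omega^\top a\le\omega^\top\nu=1$ for all $a\in\mathcal A$. Put $\xi=(I-P)^{-1}\omega\ge0$ and $W=\xi^\top x\le CL$. Then $\xi^\top\lambda=1$ and $\D W\ge-\varepsilon$. Arrivals alone give $\E(\xi^\top\zeta)^2\ge\rho\sum_i\lambda_i\xi_i^2\ge\frac12$. Hence $0=\avg{\D(W^2)}\ge\frac12-2\varepsilon\avg{W}$, which gives the lower bound.

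(iii) Fix $\eta>0$. Steer the network as in Lemma~\ref{lem:bp}(iii), and use $V\le V(0)+HL$ on arrival. Since $U(0)=\min U\le\bar L_\star$ by Lemma~\ref{lem:gain},
\begin{equation}
\label{eq:Ubound}
 U\le\bar L_\star+\frac{C\eta+C_\eta/M}{\varepsilon}+\frac{C\varepsilon L^2}{M}.
\end{equation}

It remains to control the contribution of large states. Let $t=M^{2/3}/\varepsilon$ with $M$ large. Since $U\le\beta+L$, the inequality $U>t$ implies $L\ge t/2$. Then $\tilde\ell\ge t/4$ by~\eqref{eq:lower} with $r=t/2$. With $Z=(U-t)^+$, \eqref{eq:U} gives
\begin{equation*}
 \D(Z^2)\le-\frac{t}{2H}Z+\ind_{\{U\ge t-1\}} .
\end{equation*}
By Markov's inequality and (ii),
\begin{equation*}
 \avg{Z}\le\frac{CH}{\varepsilon t^2}=\frac{CM^{-1/3}}{\varepsilon}.
\end{equation*}
For $t'=M^{5/6}/\varepsilon$, it follows that
\begin{equation*}
 \avg{U\ind_{\{L>t'\}}}\le\avg{Z}+\frac{t}{t'}\avg{L}\le\frac{CM^{-1/6}}{\varepsilon}.
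\end{equation*}
On $\{L\le t'\}$, the last term of~\eqref{eq:Ubound} is at most $CM^{-1/6}L$. Using $\avg{L}=\avg{U}$, we conclude that
\begin{equation*}
 0\le\varepsilon\big(\avg{L}-\bar L_\star\big)\le C\eta+C_\eta/M+CM^{-1/6}.
\end{equation*}
Since $\eta$ is arbitrary and $\varepsilon\avg{L}\ge\kappa$, the claim follows.
$\hfill\qed$
\end{pf}

The theorem places no restriction on the number of bottlenecks, and it does not require solving a Brownian control problem.

\subsection{A Necessary Horizon}

We show next that the order $(1-\rho)^{-2}$ cannot be improved.

\begin{Assumption}
\label{ass:two}
There are vectors $\xi\ne\xi'$ such that:

(a) $\xi^\top v(a)\ge0$ and $\xi'^\top v(a)\ge0$ for all $a\in\mathcal A$;

(b) if both vanish for an action $a$, then $(\xi-\xi')^\top\zeta\ne0$ with positive probability under $a$;

(c) for each $i\in\mathcal I:=\{i:\xi_i\ne\xi'_i\}$ there is $\bar a\in\conv\mathcal A$ with $c^\top v(\bar a)<0$ and $v_j(\bar a)\ge0$ for all $j\ne i$.
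\end{Assumption}

Conditions (a) and (b) describe two bottlenecks whose workloads fluctuate relative to each other. Condition (c) says that any buffer able to hold their difference can be drained at a profit by letting other buffers grow.

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{ass:two}, there is $H_0$, independent of $\rho$, such that every $\gamma$-optimal policy and every MPC policy with horizon $H\ge H_0$ satisfies
\begin{equation}
\label{eq:growth}
 \liminf_{n\to\infty}\frac{\E L(x_n)}{n}\ge\frac{\kappa}{\sqrt H}-C(1-\rho)
\end{equation}
from every initial state. In particular, there is $M_1>0$ such that the closed loop has no stationary distribution if $H_0\le H\le M_1(1-\rho)^{-2}$.
\end{theorem}
\begin{pf}
\emph{Step 1: the buffers in $\mathcal I$ are kept short.} The function $V/H$ is the minimum of $\E L(x_\sigma)$, where $\sigma$ is an independent, unobserved time. It is geometric in the discounted case and uniform on $\{0,\dots,N-1\}$ for MPC. In both cases $\E\sigma\le H$ and $\Prob[\sigma<k]\le k/H$. By Lemmas~\ref{lem:monotone} and~\ref{lem:bp}(ii), $\tilde\ell\ge\tilde\ell(0)\ge-C\sqrt H$ everywhere.

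Let $i\in\mathcal I$ and let $z\le H/2$ be a positive integer. Consider the reference that starts at $ze_i$, moves for $z$ steps with the velocity $v(\bar a)$ from (c), and then rests. It is nonnegative, since $v_i(\bar a)\ge-1$. Choose $\delta>0$ with $c^\top v(\bar a)\le-\delta$ for every $i\in\mathcal I$. By Lemma~\ref{lem:bp}(ii),
\begin{equation*}
 \tilde\ell(ze_i)\ge\delta z\,\Prob[\sigma\ge z]-C\sqrt H\ge\frac{\delta z}{2}-C\sqrt H .
\end{equation*}
By monotonicity, this bound holds at all states outside
\begin{equation*}
 G:=\{x: x_i<z\ \text{for all }i\in\mathcal I\}.
\end{equation*}

Let $\Lambda=\gamma V_\star^\gamma$ or $\Lambda=V_N$, respectively. By~\eqref{eq:identity}, or by Lemma~\ref{lem:mpc} and $D_N\le C\sqrt N$, there is $C_0>0$ such that
\begin{equation*}
 \D\Lambda\le C_0\sqrt H-\frac{\delta z}{2}\ind_{G^c}.
\end{equation*}
Take $z=\lceil4C_0\sqrt H/\delta\rceil$, which is at most $H/2$ once $H$ exceeds a constant $H_0$. Since $\Lambda\ge0$, summation gives
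\begin{equation}
\label{eq:half}
 \liminf_{n\to\infty}\frac1n\sum_{k<n}\Prob[x_k\in G]\ge\frac12 .
\end{equation}

\emph{Step 2: short buffers waste capacity.} Put $y=\xi-\xi'$ and $\iota(a)=(\xi+\xi')^\top v(a)$. By (a), $|y^\top v(a)|\le\iota(a)$. Let $R=z\sum_i|y_i|$. For $x\in G$, both $y^\top x$ and $y^\top x_+$ lie in $[-R,R]$.

Let $\phi$ be the convex $C^1$ function that equals $t^2/2$ on $[-R,R]$ and is affine on either side. Define
\begin{equation*}
 \Psi(x)=2(\xi+\xi')^\top x+\phi(y^\top x)/R .
\end{equation*}
Since $|\phi'|\le R$, we have $\Psi\le CL$. With $a$ the action used at $x$, convexity gives
\begin{align*}
 \D\Psi&\ge\iota(a)+\frac{\E(y^\top\zeta)^2}{2R}\ind_G-C\varepsilon\\
 &\ge\frac{\kappa}{\sqrt H}\ind_G-C\varepsilon .
\end{align*}
The second line uses (b), $\rho\ge\frac12$ and the finiteness of $\mathcal A$. Summing and using~\eqref{eq:half} proves~\eqref{eq:growth}.

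Finally, a stationary distribution would give a positive recurrent state. From that state, $L(x_n)/n$ is bounded and tends to zero in probability. This contradicts~\eqref{eq:growth} when its right-hand side is positive.
$\hfill\qed$
\end{pf}

\section{Examples}
\label{sec:examples}

We give two networks for which Theorems~\ref{thm:upper} and~\ref{thm:lower} match, and one showing that the condition on admissible actions is needed.

\subsection{Two Queues in Tandem}

Consider the balanced case of the model in~\cite{Rosberg1982}. Let $\mu=1/3$, $\lambda=(\mu,0)$ and $\mathcal A=\{0,\mu\}^2$, with jobs moving from buffer 1 to buffer 2 and $c_1<c_2$. Then
\begin{equation*}
 v(a)=(\mu-a_1,\ a_1-a_2).
\end{equation*}
The vectors $\xi=(1,0)$ and $\xi'=(1,1)$ satisfy (a). Both products vanish only for $a=(\mu,\mu)$, under which $x_2$ can move, so (b) holds. Condition (c) holds with $\bar a=(0,\mu)$. The smallest horizon beyond which all optimal policies are stable therefore has order $(1-\rho)^{-2}$.

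\subsection{Bandwidth Sharing with Equal Weights}

Unequal weights are not the cause of the instability. Consider two links, with class 1 using both and classes 2 and 3 using one each. Priority to the short routes is known to lose capacity in such networks~\cite{Bonald2001}. Let $P=0$, $c=(1,1,1)$ and $\lambda=(\frac1{16},\frac18,\frac18)$, with maximal actions $(\frac18,0,0)$ and $(0,\frac14,\frac14)$.

The vectors $\xi=(2,1,0)$ and $\xi'=(2,0,1)$ satisfy (a), and arrivals ensure (b). For $i=2$, the choice $\bar a=(0,\frac14,\frac18)$ gives $v(\bar a)=(\frac1{16},-\frac18,0)$, and $i=3$ is symmetric. So (c) holds, and the same order is necessary when the cost is the total number of jobs.

\subsection{A Network in Which Jobs Cannot Be Ignored}

Modify the tandem so that buffer 2 may be served only when buffer 1 is empty. This violates only the last condition of Assumption~\ref{ass:network}. For $\rho<\frac12$, serving whenever possible is stabilizing, by Lemma~\ref{lem:drift} applied with the equivalent cost $2x_1+x_2$.

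Fix any $\gamma<1$. Never serving costs $HL(x)+b$ for a constant $b$. No job can exit during the first $x_1$ steps, and service during that time only raises the cost. Hence
\begin{equation*}
 0\le HL(x)+b-V_\star^\gamma(x)\le2\sum_{k>x_1}k\gamma^k .
\end{equation*}
As $x_1\to\infty$, serving buffer 1 instead of idling thus increases $Q_\star^\gamma$ by $\gamma\mu H(c_2-c_1)+o(1)>0$. Once $x_1$ is large, every $\gamma$-optimal policy idles forever. No discount factor gives stability.

\section{Conclusions}
\label{sec:conclusions}

We have shown that, in a stochastic network with linear holding cost, the undiscounted stage cost associated with a discounted MDP is monotone. Consequently, discounted control and MPC without terminal cost stabilize every stabilizable network of this class once the horizon is long enough. For queueing networks the required horizon has order $(1-\rho)^{-2}$ in the worst case, and discounting with a horizon of larger order is asymptotically optimal for the average cost. We have not determined the best horizon for networks that violate Assumption~\ref{ass:two}, such as those with a single bottleneck, where a shorter one may suffice.

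\end{document}
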